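# A square-root error law on every graph for triangle and clustering coefficient estimation in random-order streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Etemadi and Lu proposed that the relative error of a streaming estimate of the clustering coefficient is one over the square root of the number of observed triangles. For edge sampling this fails when many triangles share an edge. We give a one-pass estimator whose triangle and wedge counts obey an exact square-root law on every graph, provided that the edges arrive in uniformly random order and their number $M$ is known.

The estimator holds $O(qM)$ edges in expectation at each stage, and its triangle weights are pairwise uncorrelated. On a graph with $T$ triangles the variance is exactly $\kappa T$, where $\kappa<16q^{-3/2}$ is explicit and independent of the graph. This yields confidence intervals and a bias bound for the clustering coefficient with no structural assumption. For small $q$, the variance is optimal up to a constant among local (non-adaptive) samplers on every graph in which at least $T/q$ pairs of triangles share an edge. Given a lower bound $T_0\le T$, a variant achieves relative error $\varepsilon$ with probability $2/3$ in $\tilde O(M/(\varepsilon^2T_0)^{2/3}+M^{1/3})$ words.

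## I. Introduction

The clustering coefficient $\mathcal C$ is a standard summary of social, web and biological networks. On a large network it is usually estimated from a sample of the edge stream. The user then needs to know how accurate the estimate is, and has only the sample to go on.

Etemadi and Lu [1] studied this question for naive edge sampling (NES). NES keeps each edge with probability $p$ and counts the number $\Delta_g$ of sampled wedges that a later edge closes. They proposed that the relative standard error (RSE) is about $\Delta_g^{-1/2}$, and supported this on 49 networks. The rule is attractive because it needs no knowledge of the graph.

However, the rule drops a term. Suppose the graph has $T$ triangles and $\Phi$ pairs of triangles with a common edge. In random order,

$$\operatorname{var}(\Delta_g/p^2)=T\,(p^{-2}-1)+\tfrac{16}{15}\,\Phi\,(p^{-1}-1).\tag{1}$$

The second term dominates once $\Phi$ is well above $T/p$. With the statistics reported in [1] for Web-Berkeley and $p=0.01$, it is about 17 times the first. If all triangles share one edge and $p$ is fixed, the relative error stays constant however large $\Delta_g$ becomes.

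This paper shows that a different estimator removes the second term exactly, in one pass over a random-order stream of known length. The results are as follows.

1. **Uncorrelated triangles.** Every triangle receives a random weight of mean one, and the weights of distinct triangles are uncorrelated even when they share an edge. The variance of their sum is $\kappa T$ on every graph, with $\kappa=\Theta(q^{-3/2})$ at sampling rate $O(q)$. The same holds for wedges (Theorem 1).
2. **Error bars and bias.** We obtain a confidence interval for $\mathcal C$ that is valid on every graph. The relative bias is $O(\kappa/T)$ (Theorems 2 and 3).
3. **Memory.** A variant controls the peak memory on every graph. Given $T_0\le T$, it achieves relative error $\varepsilon$ with probability $2/3$ in $\tilde O(M/(\varepsilon^2T_0)^{2/3}+M^{1/3})$ words (Theorem 4 and Corollary 1). The best published bound in these parameters that we know is $\tilde O(M/(\varepsilon^2\sqrt{T_0}))$ [12].
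4. **Optimality.** Every local sampler of rate $p\le1/144$ has variance $\Omega(Tp^{-3/2})$ on every graph with $\Phi\ge T/p$ (Theorem 5). Our estimator is thus optimal in this class on each graph where the rule of [1] breaks down.

For arbitrary order we give a two-pass estimator with an exact law and $\kappa=\Theta(p^{-2})$. There the exponent 2 is optimal for any constant number of passes (Theorem 6).

## II. Background and related work

### A. Notations

Let $G$ be a simple undirected graph with $N$ nodes and $M$ edges. A *wedge* is a pair of edges with a common node, its centre. Let $\Lambda>0$ be the number of wedges and $T$ the number of triangles, so that $\mathcal C=3T/\Lambda\le1$. Let $\Phi$ be the number of unordered pairs of triangles with a common edge.

Except in Section VI-B, the edges arrive in uniformly random order and $M$ is known. Probabilities refer to the order and the algorithm's coins together. A word has $O(\log N)$ bits, and $\tilde O$ hides powers of $\log N$.

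### B. Related work

Wedge sampling [2] has binomial variance on every graph, but it needs random access or several passes. One-pass methods sample edges or nodes [1], [3]–[8], and their variances contain covariance terms between overlapping triangles. In arbitrary order this is unavoidable, since distinguishing no triangles from $\Omega(M)$ triangles takes $\Omega(M)$ bits in one pass [9]. Jayaram and Kallaugher [8] determine the optimal space in terms of the largest numbers of triangles on an edge and on a node.

Algorithms that work on every graph treat the edges in many triangles separately. This gives $\tilde O(M/(\varepsilon^2\sqrt T))$ space in two passes [11], improving on [10]. McGregor and Vorotnikova [12] reach the same bound in one random-order pass. They also give an $\Omega(M/\sqrt T)$ lower bound for $T\le\sqrt M$. As we understand it, that argument rests on the unlikely event that one heavy edge arrives very early, so it concerns polynomially small failure probability. Corollary 1 has constant failure probability and goes below that bound.

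Etgar, Gilbert, Liu and McGregor [13], [14] study algorithms that are given no estimate of $T$. Their threshold algorithm uses $O(\varepsilon^{-2}M/T^{1/3})$ memory when no edge is in more than $T^{2/3}$ triangles.

Several of our ingredients are borrowed. Estimating the number of triangles on an edge from a node sample, including over growing prefixes, comes from [11], [12]. We use that estimate as a control variate rather than to classify edges. The projection argument is Hoeffding's [15]. Klusowski and Wu [16] use signed weights to reduce covariances under neighbourhood sampling. Counting inside short blocks of a random-order stream appears in [17] for frequency moments. We know of no earlier sublinear-memory one-pass estimator with uncorrelated triangle weights on every graph.

### C. The algorithm

We call the algorithm *uncorrelated window sampling* (UWS). Each node stores its edges during a short time window, and a triangle is caught when it forms inside the window of one of its nodes. The arrival time of an edge $e$ multiplies the expected weight of all its triangles by a known factor $1+\psi_e$. UWS cancels this by subtracting $\psi_e$ times an estimate of the number of triangles on $e$.

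**Blocks.** Fix an integer $L\ge1$ with $q=4^{-L}\ge 1/M$. For $1\le i\le L$ put

$$k_i=2^i,\qquad a_i=4^{i-1}q,\qquad h_i=\frac{3a_i}{2k_i}=\frac38\,2^iq .$$

Epoch 0 is one block of mass $q$. Epoch $i$ consists of $k_i$ consecutive *windows*. Each window is a *collecting* block followed by a *testing* block, both of mass $h_i$. Thus epoch $i$ has mass $3a_i$, the earlier epochs have total mass $a_i$, and all masses sum to one.

The algorithm cuts the stream into blocks whose sizes are multinomial with these masses, drawing the sizes one at a time. Since the order is uniform, the edges fall into blocks independently, with probabilities equal to the masses.

**Labels.** Every node $v$ has a uniform label $\omega_v$ of $2L$ bits, given by an $(L+5)$-wise independent hash function. The first $i$ bits select the window of epoch $i$ in which $v$ is *active*. Every edge draws an independent label of $2L$ bits on arrival. We write $\eta_e$ for the block and the label of $e$ together.

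A node or edge *has level $i$* if the first $2(i-1)$ bits of its label are zero. This has probability $q/a_i$, and level $i+1$ implies level $i$.

For an edge $e$ in epoch $i\ge1$, let $n_e\in\{0,1,2\}$ be the number of its endpoints that are active when it arrives. For an endpoint $v$ of $e$, define

$$\psi_e=\begin{cases}\frac23k_in_e-1&\text{in a collecting block},\\[2pt]-\frac13&\text{in a testing block},\end{cases}$$

$$\chi_{v,e}=2k_i\cdot\mathbf 1[\text{the block is collecting and }v\text{ is active}]-1 .$$

> **Algorithm 1: UWS.** When an edge $e=xy$ arrives in epoch 0:
>
> - **(T0)** Each triangle that $e$ completes gets weight $q^{-2}$.
> - **(W0)** Each wedge that $e$ completes gets weight $q^{-1}$.
>
> When it arrives in epoch $i\ge1$:
>
> - **(T1)** If the block is testing, take each active node $z$ with $zx$ and $zy$ in the collecting block of the current window. Triangle $xyz$ gets weight $2k_i/(3h_i^2)$.
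> - **(T2)** Take each node $z$ of level $i$ such that $zx$ and $zy$ arrived before epoch $i$. Triangle $xyz$ gets weight $-\psi_e/(a_iq)$.
> - **(W1)** If the block is collecting, take each active endpoint $v$ and each earlier edge $e'$ at $v$ in this block. Wedge $\{e,e'\}$ gets weight $2k_i/h_i$.
> - **(W2)** Take each endpoint $v$ and each edge $e'$ of level $i$ at $v$ that arrived before epoch $i$. Wedge $\{e,e'\}$ gets weight $-\chi_{v,e}/q$.
>
> Output the sum $\widehat T$ of the triangle weights and the sum $\widehat\Lambda$ of the wedge weights.

At most one rule applies to a triangle $\tau$ or a wedge $w$, and it applies once. We denote the weights by $f_\tau$ and $f_w$, which are zero if no rule applies. We set $\widehat{\mathcal C}=3\widehat T/\widehat\Lambda$, truncated to $[-2,2]$, with $\widehat{\mathcal C}=0$ if $\widehat\Lambda\le0$.

**Stored edges.** All of epoch 0 is stored. During a block of epoch $i\ge1$, the following edges suffice for the current and later rules.

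| Edges | Expected number, at most |
|---|---|
| From earlier epochs, with level $i$ or an endpoint of level $i$ | $3qM$ |
| From epoch $i<L$, with level $i+1$ or an endpoint of level $i+1$ | $\frac94qM$ |
| From the collecting block of this window, with an active endpoint | $\frac34qM$ |

So in each block UWS holds at most $6qM$ edges in expectation. The maximum over all blocks is treated in Section V.

## III. Estimator of the variance

The weight $f_\tau$ depends only on the variables $\eta$ of the three edges of $\tau$ and the labels of its three nodes. The weight $f_w$ depends only on the variables $\eta$ of its two edges and the label of its centre. A covariance involves at most six nodes, so we may treat the node labels as fully independent.

Lemma 1 in the Appendix gives the key identities. For any edge $e=xy$ of $\tau$, and any edge $e$ of a wedge $w$ with centre $v$,

$$\mathbb E(f_\tau\mid\eta_e,\omega_x,\omega_y)=1,\qquad \mathbb E(f_w\mid\eta_e,\omega_v)=1.\tag2$$

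Let $\tau'\ne\tau$. The two triangles share at most two nodes, so some edge $e$ of $\tau$ contains all the shared nodes. The third node of $\tau$ and its two edges in $\tau$ do not belong to $\tau'$. Averaging over their variables first, (2) gives $\mathbb E(f_\tau f_{\tau'})=\mathbb E f_{\tau'}=1$. Hence the covariance is zero.

Likewise, suppose that $w$ has an edge outside some other wedge or triangle. Averaging over the variable of that edge shows that the two weights are uncorrelated. Only the variances of single weights remain, and Lemma 2 computes them. We have proved the following theorem.

**Theorem 1.** *On every graph, streamed in random order with $M$ known, all weights of UWS have mean one. Distinct triangles are uncorrelated, distinct wedges are uncorrelated, and a wedge is uncorrelated with every triangle that does not contain it. The estimators $\widehat T$ and $\widehat\Lambda$ are unbiased, and*

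$$\operatorname{var}(\widehat T)=\kappa T,\qquad\operatorname{var}(\widehat\Lambda)=\lambda\Lambda,$$

*where*

$$\kappa=4^L\Big(\tfrac{136}{9}(2^L-1)-3L+1\Big)-1<16\,q^{-3/2},$$

$$\lambda=\tfrac{24}{7}(8^L-1)+\tfrac{10}{3}(4^L-1)<6\,q^{-3/2}.$$

Thus $\kappa\widehat T$ and $\lambda\widehat\Lambda$ are unbiased estimators of the two variances. The three overlap counts $\Phi,\Psi,\Omega'$ in the formulas of [1] have all disappeared.

Each triangle is caught by (T0) or (T1) with probability $q^3+3\sum_ih_i^3=\Theta(q^{3/2})$. If $\Delta_g$ counts these triangles, then $\mathrm{RSE}(\widehat T)=\gamma\,(\mathbb E\Delta_g)^{-1/2}$, where $\gamma=\Theta(1)$ depends only on $L$. This is the form of the law proposed in [1].

The theorem also covers local counts. For any fixed coefficients $c_\tau$, the sum $\sum c_\tau f_\tau$ has variance $\kappa\sum c_\tau^2$. For example, the number $T_v$ of triangles at a node $v$ is estimated with variance $\kappa T_v$.

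We now turn to $\mathcal C$. If $T=0$ then $\widehat T=0$ and $\widehat{\mathcal C}=\mathcal C=0$, so assume $T>0$. Put

$$\alpha=\widehat T/T-1,\qquad\beta=\widehat\Lambda/\Lambda-1,\qquad K=\kappa+\lambda/3 .$$

Since $\Lambda\ge3T$, we have $\mathbb E(\alpha^2+\beta^2)\le K/T$. By Markov's inequality, with probability at least $1-\delta$,

$$\alpha^2+\beta^2\le r^2,\qquad\text{where } r=\sqrt{K/(\delta T)}.\tag3$$

The user does not know $r$, but knows $\hat r=\sqrt{K/(\delta\widehat T)}$. Suppose that (3) holds and $\widehat T\ge16K/\delta$, so that $\hat r\le1/4$. Then $r^2=\hat r^2(1+\alpha)\le\hat r^2(1+r)$, which gives $r\le1.14\,\hat r<0.29$. No truncation occurs, and

$$\Big|\frac{\mathcal C}{\widehat{\mathcal C}}-1\Big|=\frac{|\alpha-\beta|}{1+\alpha}\le\frac{\sqrt2\,r}{1-r}\le2.3\,\hat r .$$

Also, if (3) holds and $T\ge21K/\delta$, then $\widehat T\ge(1-21^{-1/2})T\ge16K/\delta$. This gives the next theorem.

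**Theorem 2.** *In the setting of Theorem 1, fix $\delta\in(0,1)$. Report the interval*

$$\widehat{\mathcal C}\,\Big(1\pm2.3\sqrt{K/(\delta\widehat T)}\Big)$$

*if $\widehat T\ge16K/\delta$, and $[0,1]$ otherwise. On every graph, with probability at least $1-\delta$, the reported interval contains $\mathcal C$ and, if $T\ge21K/\delta$, is of the first kind.*

## IV. The bias of the estimator

The ratio $\widehat{\mathcal C}$ is biased. As in [1] we expand it, but we bound the remainder on the whole sample space. Let

$$\rho^2=\mathcal C^2\alpha^2+\beta^2,\qquad R=\widehat{\mathcal C}-\mathcal C-\mathcal C(\alpha-\beta).$$

The bias equals $\mathbb ER$, and $|\mathcal C(\alpha-\beta)|\le\sqrt2\rho$.

If $\rho\le1/3$, no truncation occurs and $R=-\beta\,\mathcal C(\alpha-\beta)/(1+\beta)$. Hence $|R|\le3\rho^2$. If $\rho>1/3$, then $|R|\le3+\sqrt2\rho\le32\rho^2$. Finally, since $1/\Lambda=\mathcal C/(3T)$,

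$$\mathbb E\rho^2=\mathcal C^2\kappa/T+\lambda/\Lambda\le\mathcal CK/T .$$

**Theorem 3.** *In the setting of Theorem 1, on every graph with $T>0$, the relative bias satisfies*

$$\frac{|\mathbb E\widehat{\mathcal C}-\mathcal C|}{\mathcal C}\le\frac{32K}{T}.$$

The relative bias is therefore at most a constant times the square of $\mathrm{RSE}(\widehat T)$, whatever the structure of the graph.

## V. Peak memory

A node of degree $d$ stores about $\sqrt q\,d$ edges in its last window. This exceeds the budget $qM$ when $d$ is much larger than $\sqrt q\,M$. We now modify UWS to handle such nodes. Assume $M\ge2$ and

$$q^{3/2}M\ge24\ln M.\tag4$$

**A given set of hubs.** Fix a set $S$ of nodes, called *hubs*. In its window, an active hub now stores only its edges to other hubs. It also keeps a counter of all its edges in the collecting block, which suffices to sum the weights in (W1).

Call a node $z$ of a triangle $\tau$ *eligible* if $z\notin S$, or if all three nodes of $\tau$ are in $S$. Let $j\in\{1,2,3\}$ be the number of eligible nodes of $\tau$. We change two rules.

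- Rule (T1) applies only to eligible $z$, with weight $2k_i/(jh_i^2)$.
- In (T2), $\psi_e$ is replaced by $\phi-1$. In a collecting block, $\phi$ is $2k_i/j$ times the number of eligible active endpoints of $e$. In a testing block, $\phi=(2/j)\mathbf 1[z\text{ is eligible}]$.

The proof of Lemma 1 uses two facts about $1+\psi_e$. It averages to one over the blocks of an epoch, and it is the conditional mean of the (T1) weight. Both hold for $\phi$, because each eligible node contributes $1/j$ to the average. So (2) still holds, and the weights remain uncorrelated.

In Lemma 2, the (T1) term grows by the factor $3/j\le3$. Since $0\le\phi\le3(1+\psi_e)$, the moment $\mathbb E\psi_e^2$ is replaced by at most $4k_i+6\le7k_i$. Hence

$$\mathbb Ef_\tau^2\le\frac1q\Big(1+\sum_{i=1}^L\big(\tfrac{32}3+63\big)2^i\Big)\le149\,q^{-3/2}.$$

**Finding the hubs.** First store a prefix whose length is $\mathrm{Binomial}(M,q)$. Each edge lies in it independently with probability $q$. Let $S$ be the set of nodes with at least $q^{3/2}M/2$ edges in the prefix. Run the modified UWS, with fresh randomness, on the rest of the stream. Given the prefix, the rest is in uniform order and has known length.

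A triangle inside the prefix gets final weight $q^{-2}$. A triangle inside the rest gets $(1-q)^{-2}$ times its UWS weight. All other triangles get zero. Wedges are treated in the same way, with the factors $q^{-1}$ and $(1-q)^{-1}$.

Given the prefix, the final triangle weights are uncorrelated, with means

$$F_\tau=q^{-2}\,\mathbf 1[\tau\subseteq\text{prefix}]+(1-q)^{-2}\,\mathbf 1[\tau\subseteq\text{rest}].$$

Given the part that contains any one edge of $\tau$, the mean of $F_\tau$ is one. So the $F_\tau$ are uncorrelated too, by the argument of Section III. The law of total covariance then shows that the final weights are uncorrelated. Their second moment is at most

$$q^{-1}+149\,q^{-3/2}/(1-q)\le200\,q^{-3/2}.$$

The same argument applies to wedges, whose second moment becomes $\lambda+2$.

By (4) and Chernoff's bounds, two events hold except with probability $O(M^{-2})$. The prefix has at most $2qM$ edges, and $S$ contains every node of degree above $\sqrt q\,M$. In that case $|S|\le8/\sqrt q\le qM$, so every node has at most $\sqrt q\,M$ edges that it may store in a window. Lemma 3 then bounds the expected peak. In the exceptional case the memory is still $O(M)$.

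**Theorem 4.** *Assume (4), random order and known $M$. On every graph, the modified algorithm has expected peak memory $O(qM\log(1/q))$ words. Its triangle weights are pairwise uncorrelated, with mean one and variance at most $200q^{-3/2}$. The same holds for its wedge weights, with variance at most $7q^{-3/2}$. Theorems 2 and 3 hold for it with $K=203\,q^{-3/2}$.*

The last sentence holds because those two proofs use only unbiasedness and upper bounds on the variances.

Given $\varepsilon$ and $T_0\le T$, take the smallest $q=4^{-L}$ that satisfies (4) and $K\le\varepsilon^2T_0/100$. If there is none, then $M=O(1)$ or $\varepsilon^2T_0=O(1)$, and we store the graph. Otherwise (3) with $\delta=1/6$ gives $\alpha^2+\beta^2\le\varepsilon^2/16$, so $\widehat T$ and $\widehat{\mathcal C}$ have relative error below $\varepsilon$. We abort if the memory exceeds six times the bound on its expected peak, which happens with probability at most $1/6$.

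**Corollary 1.** *Given $M$, $\varepsilon\in(0,1)$ and $1\le T_0\le T$, one pass over a random-order stream approximates $T$ and $\mathcal C$ within a factor $1\pm\varepsilon$, with probability at least $2/3$, using*

$$\tilde O\big(M/(\varepsilon^2T_0)^{2/3}+M^{1/3}\big)$$

*words in the worst case.*

## VI. Optimality

### A. Local samplers in random order

A *local sampler of rate $p$* is defined as follows.

- Nodes have i.i.d. labels $\omega_v$. Independently, edges have i.i.d. variables $\eta_e$, which include an arrival time $U_e$ uniform on $[0,1]$.
- An edge $e=xy$ is stored during an interval $I_e=[U_e,V_e]\subseteq[0,1]$. Here $V_e$ is a measurable function of $(\eta_e,\omega_x,\omega_y)$, symmetric in $x$ and $y$. We require $\Pr(u\in I_e)\le p$ for every $u$.
- The weight $f$ of a triangle is a square-integrable function of the variables of its nodes and edges, invariant under permutations of the nodes, with mean one. It is zero unless two of the edges are stored when the third arrives.

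The estimate is the sum of the weights. The rules may be tuned to the input graph in advance, and weights may be negative.

With independent labels, this class contains NES, MASCOT [5], colourful sampling [7] and the basic estimator of [8]. It also contains UWS, with $p=6q$, on taking the blocks to be consecutive subintervals of $[0,1]$. It excludes algorithms whose storage decisions depend on other edges, such as [12] and the variant of Section V.

Let $g=\mathbb E(f\mid\eta_e,\omega_x,\omega_y)$. Two triangles with a common edge have covariance $\operatorname{var}(g)$. Two triangles with exactly one common node $v$ have covariance $\operatorname{var}(\mathbb E(f\mid\omega_v))\ge0$. Therefore

$$\operatorname{var}(\widehat T)\ge T\operatorname{var}(f)+2\Phi\operatorname{var}(g),\tag5$$

with equality if node labels are not used. For NES, $g=1+(1-U_e^2)(\xi_e/p-1)$, where $\xi_e$ indicates that $e$ is sampled. Since $\mathbb E(1-U_e^2)^2=8/15$, this proves (1).

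Lemma 4 shows that $f$ and $g$ cannot both have small variance. For $p\le1/144$,

$$\mathbb Ef^2+\operatorname{var}(g)/p\ge p^{-3/2}/576 .$$

Substituting in (5), and using $p^{-3/2}\ge1728$, we obtain the following theorem.

**Theorem 5.** *Let $p\le1/144$. On every graph with $\Phi\ge T/p$, every local sampler of rate $p$ has*

$$\operatorname{var}(\widehat T)\ge Tp^{-3/2}/864.$$

By Theorem 1, UWS is within an absolute constant of this bound on each such graph.

### B. Arbitrary order

By [9], one pass in arbitrary order admits no such law with sublinear memory and $\kappa=o(M)$. Two passes do.

In the first pass, sample each edge independently with probability $p$. Also sample nodes pairwise independently with probability $p$, and store all their edges. Write $1+X_e$ and $1+Y_z$ for the sampling indicators divided by $p$. Let $z(e)$ be the node opposite to $e$ in $\tau$, and set

$$f_\tau=\frac13\sum_{\{e,e'\}\subset\tau}(1+X_e)(1+X_{e'})-\frac23\sum_{e\in\tau}X_e\,(1+Y_{z(e)}).$$

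Each nonzero term belongs to a stored wedge, so the second pass finds it when the closing edge arrives. Expanding,

$$f_\tau=1+\frac13\sum_{\{e,e'\}\subset\tau}X_eX_{e'}-\frac23\sum_{e\in\tau}X_eY_{z(e)} .$$

Each monomial determines its triangle. Distinct monomials are orthogonal, and each has mean zero and variance $(1/p-1)^2$. So the weights are uncorrelated, with variance $\frac53(1/p-1)^2$.

For the lower bound we use a disjointness reduction of the kind in [10]. Suppose an algorithm has $\mathbb E(\widehat T-T)^2\le\kappa'T$ on all graphs with $M$ edges, where $1\le\kappa'\le M/100$. Let $t=\lceil4\sqrt{\kappa'}\rceil$. Take a complete bipartite graph on two sets $A,B$ of size $t$, and $n=\lfloor M/(4t)\rfloor$ further nodes.

Alice and Bob hold subsets of these $n$ nodes. Alice joins each of hers to all of $A$, and Bob joins each of his to all of $B$. Each adds isolated edges up to a fixed share of the $M$ edges.

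If the subsets are disjoint, then $T=0$ and $\widehat T=0$ almost surely. Otherwise $T\ge t^2$ and $\Pr(\widehat T=0)\le\kappa'/T\le1/16$. Set disjointness needs $\Omega(n)$ bits of communication [18], which gives the second part of the next theorem.

**Theorem 6.** *Two passes in arbitrary order, storing at most $3pM$ edges in expectation, give an unbiased estimator of $T$ with variance exactly $\frac53(1/p-1)^2\,T$ on every graph. Conversely, let $1\le\kappa'\le M/100$. Any algorithm with a constant number of passes and mean squared error at most $\kappa'T$ on all $M$-edge graphs in all orders needs $\Omega(M/\sqrt{\kappa'})$ bits.*

## VII. Discussions and conclusions

The aim of [1] was an error bar that depends on one observed count and not on the structure of the network. In random order this is achievable on every graph. The covariances between overlapping triangles can be cancelled exactly, and the remaining variance has the best order available to local samplers wherever $\Phi\ge T/p$.

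The results have limits. The intervals use only second moments, so their width grows as $\delta^{-1/2}$, and we claim no normal limit. We have run no experiments and have not optimized the constants. At rate $p=6q$ we have $\kappa\approx222\,p^{-3/2}$ for small $p$, so NES has the smaller variance when $\Phi$ is small and $p$ is moderate. Whether adaptive algorithms can improve the exponent $3/2$ in a law valid for all graphs remains open.

## Appendix

**Lemma 1.** *The weights of UWS satisfy (2).*

*Proof.* Fix all node labels, and condition on an edge $e$ lying in epoch $i\ge1$. Its block is uniform among $2k_i$ blocks, and each endpoint is active in exactly one collecting block. Under this conditioning,

$$\mathbb E(1+\psi_e)=\frac1{2k_i}\Big(2\cdot\frac{2k_i}3+k_i\cdot\frac23\Big)=1,\qquad\mathbb E\chi_{v,e}=0.\tag6$$

Let $\tau=xyz$ and $e=xy$, and condition on $\eta_e,\omega_x,\omega_y$.

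First consider (T2) triggered by another edge $e'$ of $\tau$. Condition further on $\omega_z$, on the variable of the remaining edge, and on the epoch of $e'$. These determine whether the rule applies. If it does, the weight is a fixed multiple of $\psi_{e'}$, which has mean zero by (6). So this case contributes nothing.

If $e$ is in epoch 0, only (T0) remains. It contributes $q^2\cdot q^{-2}=1$.

Now let $e$ be in epoch $i\ge1$. If its block is collecting, (T1) can use either active endpoint of $e$, each with probability $h_i^2$. This contributes $\frac23k_in_e$. If its block is testing, (T1) must use $z$, and it applies with probability $h_i^2/k_i$. This contributes $\frac23$. In both cases (T1) contributes $1+\psi_e$.

Rule (T2) is triggered by $e$ with probability $a_i^2\cdot q/a_i=a_iq$, so it contributes $-\psi_e$. The total is one.

For a wedge $\{e,e'\}$ with centre $v$, condition on $\eta_e$ and $\omega_v$. Rule (W2) triggered by $e'$ contributes zero by (6). If $e$ is in epoch 0, rule (W0) contributes $q\cdot q^{-1}=1$. Otherwise (W1) contributes $1+\chi_{v,e}$. Rule (W2) is then triggered by $e$ with probability $a_i\cdot q/a_i=q$, and contributes $-\chi_{v,e}$. Again the total is one. ∎

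**Lemma 2.** *The weights of UWS have $\operatorname{var}(f_\tau)=\kappa$ and $\operatorname{var}(f_w)=\lambda$.*

*Proof.* Given that $e$ is in a particular block of epoch $i$, the count $n_e$ is $\mathrm{Binomial}(2,1/k_i)$. So $\mathbb En_e^2=2/k_i+2/k_i^2$. Given only the epoch,

$$\mathbb E(1+\psi_e)^2=\frac12\cdot\frac{8k_i+8}9+\frac12\cdot\frac49=\frac{4k_i+6}9 .$$

Hence $\mathbb E\psi_e^2=(4k_i-3)/9$. Similarly $\mathbb E\chi_{v,e}^2=2k_i-1$.

The rules are mutually exclusive, so their contributions to the second moment add. Rule (T0) contributes $q^3\cdot q^{-4}=1/q$. In epoch $i$, rules (T1) and (T2) contribute

$$3h_i^3\Big(\frac{2k_i}{3h_i^2}\Big)^2=\frac{32\cdot2^i}{9q}\qquad\text{and}\qquad3\cdot3a_i\cdot a_iq\cdot\frac{\mathbb E\psi_e^2}{(a_iq)^2}=\frac{9\,\mathbb E\psi_e^2}{q}=\frac{4\cdot2^i-3}{q}.$$

Summing over $i$ and subtracting one gives $\kappa$.

Rule (W0) contributes 1. In epoch $i$, rule (W1) contributes $4k_i^2=4\cdot4^i$. Rule (W2) contributes

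$$2\cdot3a_i\cdot q\cdot\frac{2k_i-1}{q^2}=3\cdot8^i-\tfrac32\,4^i .$$

So the variance is $\sum_{i=1}^L(3\cdot8^i+\frac52\,4^i)=\lambda$. ∎

**Lemma 3.** *Run UWS on a stream of at most $M$ edges, with $qM\ge1$. Suppose that each node, when active, stores edges only from a fixed set of at most $\sqrt q\,M$ of its edges. Then the expected peak number of stored edges is $O(LqM)$.*

*Proof.* The edges ever stored because of levels number $O(LqM)$ in expectation, by the table in Section II-C. It remains to bound the largest window.

Let $Y$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$. Separating one summand at a time gives $\mathbb EY^{j+1}\le\mu\,\mathbb E(1+Y)^j$. By induction,

$$\|Y\|_m:=(\mathbb EY^m)^{1/m}\le\mu+m.\tag7$$

This bound needs only $m$-wise independence. Take $m=L+5$.

For a window of epoch $i$, let $D$ be the total size of the fixed sets of its active nodes. Then $\mathbb ED\le2M/k_i$, and (7) gives $\|D\|_m\le2M/k_i+m\sqrt q\,M$.

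Given the node labels, the number $W$ of edges stored for this window is binomial with mean at most $h_iD$. Apply (7) again, with $h_i/k_i=\frac38q$ and $h_i\le\frac38\sqrt q$:

$$\|W\|_m\le h_i\|D\|_m+m\le(m+1)qM+m .$$

There are fewer than $2^m$ windows, so $\mathbb E\max W\le(\sum\mathbb EW^m)^{1/m}$ is at most twice this bound. ∎

**Lemma 4.** *Every local sampler of rate $p\le1/144$ satisfies $\mathbb Ef^2+\operatorname{var}(g)/p\ge p^{-3/2}/576$.*

*Proof.* We construct a variable $Z$ that has mean close to one but vanishes on almost all observed triangles. We then bound $\mathbb E(fZ)$ in two ways.

Let $\theta=\sqrt p$. For a node $v$ and an edge $e$ at $v$, put $\sigma_v(u)=\Pr(u\in I_e\mid\omega_v)$, extended by zero outside $[0,1]$. Then $\mathbb E\int\sigma_v=\mathbb E|I_e|\le p$.

Let $B_v$ be the union of all bounded open intervals on which the average of $\sigma_v$ exceeds $\theta$. The Hardy–Littlewood maximal inequality gives $|B_v|\le(2/\theta)\int\sigma_v$. Indeed, any compact subset of $B_v$ is covered by finitely many such intervals with no point in more than two. So for a uniform time $U$ independent of $\omega_v$,

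$$\Pr(U\in B_v)\le2p/\theta=2\theta.\tag8$$

Let $H(v,e)=1$ if $I_e$ has positive length and the average of $\sigma_v$ over $I_e$ exceeds $\theta$. Let $H(v,e)=0$ otherwise. If $H(v,e)=1$, a slightly larger open interval also has average above $\theta$, so $I_e\subseteq B_v$. In particular $U_e\in B_v$, and (8) gives $\mathbb EH\le2\theta$.

For a triangle, define

$$Z=1-\tfrac12\sum H(v,e),$$

where the sum runs over its six incident node–edge pairs. Note that $|Z|\le2$.

*Lower bound.* Each $H(v,e)$ depends only on the variables of $e$ and its endpoints. So $\mathbb E(fH)=\mathbb E(gH)\le2\theta+\sqrt{2\theta\operatorname{var}(g)}$ by Cauchy–Schwarz, and

$$\mathbb E(fZ)\ge1-6\theta-\sqrt{18\,\theta\operatorname{var}(g)}.\tag9$$

*Upper bound.* Let $O_z$ be the event that $zx$ and $zy$ are both stored at the time $U=U_{xy}$. On $O_z$, the time $U$ lies in all three storage intervals. If also $U\notin B_x\cup B_y$, then the four terms $H(x,\cdot)$ and $H(y,\cdot)$ vanish. If moreover $H(z,zx)=H(z,zy)=1$, then $Z=0$. We bound the probabilities of the exceptions.

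The interval $I_{zy}$, the set $B_x$ and the time $U$ are independent. By (8),

$$\Pr(O_z,\ U\in B_x)\le\int_0^1\Pr(u\in I_{zy})\Pr(u\in B_x)\,du\le2p\theta .$$

Next, given $\omega_z,\omega_x,\eta_{zx}$ and $U$, the probability that $U\in I_{zy}$ is $\sigma_z(U)$. Hence

$$\Pr\big(O_z,\ H(z,zx)=0\big)=\mathbb E\Big[\mathbf 1[H(z,zx)=0]\int_{I_{zx}}\sigma_z(u)\,du\Big]\le\theta\,\mathbb E|I_{zx}|\le p\theta .$$

The same bounds hold with $x$ and $y$ exchanged, so $\Pr(O_z,\,Z\ne0)\le6p^{3/2}$. The weight $f$ vanishes outside $O_x\cup O_y\cup O_z$. By Cauchy–Schwarz,

$$\mathbb E(fZ)\le\sqrt{72\,p^{3/2}\,\mathbb Ef^2}.\tag{10}$$

Since $6\theta\le\frac12$, inequalities (9) and (10) give

$$\frac14\le2\Big(72\,p^{3/2}\,\mathbb Ef^2+18\sqrt p\,\operatorname{var}(g)\Big)\le144\,p^{3/2}\Big(\mathbb Ef^2+\frac{\operatorname{var}(g)}p\Big).\qquad∎$$
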